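# Sharp Breakdown Points for the Density Power Divergence in Ordinal Response Models with Vertical Outliers and a Strong Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much contamination of the responses the minimum density power divergence functional, with tuning parameter $0<\alpha\le1$, can withstand in a cumulative link model. The covariates are uncontaminated and have a positive continuous density with mild tail decay. We say that breakdown occurs if the ratio of the fitted to the true slope norm fails to stay away from zero and infinity as the signal grows. The answer is governed by an explicit constant $\kappa_\alpha(F)$ that depends only on $\alpha$ and the error distribution $F$. The breakdown point of the global minimizer is at most $\kappa_\alpha(F)$. Equality holds for balanced binary responses with normal covariates and symmetric unimodal errors. For log-concave errors, and for every number of categories and covariates, $\kappa_\alpha(F)$ is the exact level above which the estimating equation can lose all its roots near the truth. The constant is largest at $\alpha=1$, where it equals $(2-\sqrt2)/4\approx0.146$ for the probit link and $1/2-1/(4\ln2)\approx0.139$ for the logit link. For the Cauchy link it is zero. The best breakdown point of any functional is exactly $1/3$, and we construct a Fisher consistent functional that attains it.

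## 1. Introduction

In the model of McCullagh [15], an ordinal response records the interval in which a latent regression variable falls. Such a response cannot be arbitrarily large, but it can be recorded in the wrong category. Errors of this kind, called vertical outliers, pull the maximum likelihood estimator (MLE) of the slope towards zero. For binary data this has been studied by Copas [2] and Neuhaus [17], and Lee and Barber [13] interpret it as regularization. Croux et al. [3, 4] showed that added outliers cannot make the MLE explode, although leverage points can make it implode.

Pyne et al. [18] proposed fitting the ordinal model with the density power divergence (DPD) of Basu et al. [1], in the regression form of Ghosh and Basu [6]. They state that the minimum DPD (MDPD) functional has asymptotic breakdown point $1/2$ under vertical contamination, for every $\alpha>0$. They also give numerical evidence that its slope resists implosion, and leave the theory of implosion open.

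Their theorem concerns explosion at a fixed parameter, and it restricts the contamination severely. Their Assumption (B4)(b) bounds each limiting contaminating probability by the corresponding model probability. Since both sets of probabilities sum to one, the contaminating distribution must converge to the model. Roy et al. [19] and Jana et al. [9] have since proved general lower bounds for MDPD breakdown points. These require contamination that becomes singular to the model, which cannot happen with finitely many categories of positive probability. The link function has mainly been studied through influence functions, by Scalera et al. [20] for the MLE, and by Momozaki and Nakagawa [16] and Hayashi and Eguchi [7] for divergence methods. We know of no sharp breakdown result for the MDPD slope under arbitrary vertical contamination.

This article gives such results. We ask that the slope have the right order of magnitude however strong the signal is. Our findings concern population functionals. They hold for $0<\alpha\le1$ under Assumptions (A1) and (A2) below, which require positive continuous error and covariate densities and a tail bound on the latter.

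- **(a)** We give an exact variational formula for the breakdown point of the MDPD functional. It never exceeds a constant $\kappa_\alpha(F)$, which is below $0.147$ for all four links used in [18]. Above the breakdown point, the fitted slope can stay bounded while the true slope diverges.
- **(b)** The bound is attained for balanced binary responses with normal covariates and symmetric unimodal errors.
- **(c)** For log-concave errors, $\kappa_\alpha(F)$ is the exact threshold for the estimating equation to keep a root near the truth. This holds for any number of categories and any design satisfying (A2).
- **(d)** Heavy-tailed links are harmful here. With Student $t_\nu$ errors, the breakdown point is positive if and only if $\alpha\nu>1$.
- **(e)** No functional has breakdown point above $1/3$, and a functional based on two regression quantiles attains $1/3$.

Section 2 sets up the model, and Section 3 defines the breakdown point. Section 4 treats the MDPD functional, and Section 5 treats arbitrary functionals. Section 6 concludes. All proofs are in the Appendix.

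## 2. Parametric Model and the Density Power Divergence

The response $Y$ takes values in $\{1,\dots,m\}$, where $m\ge2$, and the covariate $X\in\mathbb R^p$ has law $\mu$. The model is

$$\Pr(Y\le j\mid x)=Q_{\theta,j}(x)=F(\gamma_j-x^T\beta),\qquad j=1,\dots,m-1 .$$

The parameter $\theta=(\gamma,\beta)$ ranges over $\Theta=\{\gamma_1\le\dots\le\gamma_{m-1}\}\times\mathbb R^p$. We write $p_\theta(x)$ for the vector of category probabilities. Two assumptions are in force throughout.

**(A1)** $F$ has a positive continuous density $f$ on $\mathbb R$, and $F(0)=1/2$.

**(A2)** $\mu$ has a positive continuous density $g$, and $g(x)\le C(1+\|x\|)^{-p-2}$ for some $C$.

Centring $F$ at its median only translates the cut-offs. Thus (A1) covers the probit, logit, complementary log-log and Cauchy links.

For $\beta\ne0$ we also write $\theta=[b,c,s]$, where $s=1/\|\beta\|$, $b=s\beta$ and $c=s\gamma$. In these coordinates the latent variable is $b^Tx+se$ with $e\sim F$, and it is cut at $c_1,\dots,c_{m-1}$. The symbol $[b,c,0]$ denotes the limiting *step rule* $Q_j(x)=\mathbb 1(b^Tx\le c_j)$.

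Fix a unit vector $b^0$ and cut-offs $c^0_1<\dots<c^0_{m-1}$. The true parameter is $\theta_\sigma=[b^0,c^0,\sigma]$, so a small $\sigma$ means a strong signal. Let $y^0(x)$ be the category assigned by the step rule $\theta_0=[b^0,c^0,0]$. Put

$$r(\theta)=\|b-b^0\|+\max_j|c_j-c_j^0|+s,\qquad \Theta_\delta=\{\theta\in\Theta:r(\theta)\le\delta\},$$

with $r(\theta)=\infty$ when $\beta=0$. In particular, $\Theta_\infty=\Theta$.

Let $0<\alpha\le1$. When $Y$ has conditional probabilities $h(x)$, the DPD objective is, up to an increasing affine transformation,

$$L_h(\theta)=\int\sum_{y=1}^m h_y(x)\,\ell(p_\theta(x),y)\,d\mu(x),\qquad \ell(q,y)=\frac{1+\alpha\sum_jq_j^{1+\alpha}}{1+\alpha}-q_y^\alpha .$$

This is the objective of [18], with the average over the design replaced by an integral. We have $0\le\ell\le1$. If $\Lambda_i$ is the point mass at $i$, then $\ell(\Lambda_i,y)=\mathbb 1(y\neq i)$.

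Let $T_{\alpha,\delta}(h)$ be the set of minimizers of $L_h$ over $\Theta_\delta$. The MDPD functional is $T_{\alpha,\infty}$. A finite $\delta$ describes an analyst who has been told approximately where the truth lies. The estimating equation is $\nabla L_h(\theta)=0$.

## 3. Breakdown under Vertical Contamination

As in [18], the response distribution at each $x$ is contaminated in proportion $\epsilon$. The resulting neighbourhood is

$$\mathcal V_\epsilon(\sigma)=\{(1-\epsilon)p_{\theta_\sigma}+\epsilon k:\ k(x)\text{ is a probability vector, measurable in }x\}.$$

These neighbourhoods increase with $\epsilon$. A functional $T$ assigns a subset of $\Theta$ to each $h$, and it may depend on $\mu$.

**Definition 3.1.** The functional $T$ *resists* $\epsilon$ if there are $C<\infty$ and $\sigma_0>0$ with the following property. For all $0<\sigma\le\sigma_0$ and $h\in\mathcal V_\epsilon(\sigma)$, the set $T(h)$ is nonempty and its elements satisfy

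$$C^{-1}\le\sigma\|\beta\|\le C. \tag{3.1}$$

The *strong-signal breakdown point* $\epsilon^*(T)$ is the supremum of the levels that $T$ resists, or zero if there are none.

The quantity $\sigma\|\beta\|$ is the ratio of the fitted to the true slope norm. Equivalently, it is the ratio of the true to the fitted latent scale, so (3.1) is the usual requirement on a scale estimate. In linear regression, equivariance makes this requirement automatically uniform in $\sigma$. Here uniformity has to be imposed. Davies and Gather [5] discuss how breakdown points lose their force without such structure. Asking for (3.1) at weak signals as well could only lower $\epsilon^*$.

**Remark 3.1.** The MLE has $\epsilon^*=0$. Indeed, if $k$ is uniform, its objective is at least $-(\epsilon/m)\int\ln\min(Q_{\theta,1},1-Q_{\theta,1})\,d\mu$. This tends to infinity with $\|\beta\|$, uniformly in $\gamma$, whereas the minimum of the objective is at most $\ln m$.

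## 4. Breakdown Point of the MDPD Functional

Let $z=F^{-1}$, and define

$$w(u)=\alpha\{u^{\alpha-1}+(1-u)^{\alpha-1}\},\qquad R(u)=z(1-u)-z(u),$$

$$A=\int_0^{1/2}uR(u)w(u)\,du,\qquad B=\int_0^{1/2}R(u)w(u)\,du .$$

The *link constant* is

$$\kappa=\kappa_\alpha(F)=\begin{cases}A/B&\text{if }B<\infty,\\ 0&\text{if }B=\infty.\end{cases} \tag{4.1}$$

It has a simple interpretation. Suppose a wrong label occurs at rate $\epsilon$ on each side of a cut-off. Widening the fitted transition lowers the loss where the fitted probability $u$ of that label is below $\epsilon$, and raises it where $u$ is above $\epsilon$. The two effects balance at $\epsilon=\kappa$.

### 4.1 The Global Minimizer

With $q=p_\theta(x)$ and $y^0=y^0(x)$, put

$$N(\theta)=\int\ell(q,y^0)\,d\mu,\qquad D(\theta)=\int\Big\{1-q_{y^0}^\alpha+\max_{y\ne y^0}q_y^\alpha\Big\}d\mu,\qquad \lambda_\delta=\inf_{\theta\in\Theta_\delta}\frac{N(\theta)}{D(\theta)}.$$

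**Theorem 4.1.** *Assume (A1) and (A2). For $0<\alpha\le1$ and $0<\delta\le\infty$,*

$$\epsilon^*(T_{\alpha,\delta})=\lambda_\delta\le\kappa_\alpha(F),\qquad\text{and}\qquad\lim_{\delta\downarrow0}\lambda_\delta=\kappa_\alpha(F).$$

*Moreover, $\lambda_\delta>0$ if and only if $B<\infty$. More precisely, the following hold.*

*(a) If $\epsilon<\lambda_\delta$, there is $C$ such that, for all small $\sigma$ and all $h\in\mathcal V_\epsilon(\sigma)$, minimizers exist and satisfy both (3.1) and $r(\theta)\le C\sigma$.*

*(b) If $\lambda_\delta<\epsilon\le1/2$, there are $k$, $C$ and $\zeta>0$, none depending on $\sigma$, such that for all small $\sigma$ and $h=(1-\epsilon)p_{\theta_\sigma}+\epsilon k$,*

$$L_h(\theta)\ge\inf_{\Theta_\delta}L_h+\zeta\quad\text{whenever }\|\beta\|\ge C .$$

**Remark 4.1.** The margin $\zeta$ carries part (b) over to random samples. Rounding each $Q_{\theta,j}$ to a grid approximates the loss uniformly by a function of $y$ and finitely many half-space indicators. By the Vapnik–Chervonenkis theorem, the sample objective therefore converges uniformly in $\theta$ and in the sampling law. Hence every sample minimizer has $\|\hat\beta\|<C$ with probability tending to one, uniformly over small $\sigma$.

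The unrestricted functional can attain the bound.

**Theorem 4.2.** *In addition to (A1) and (A2), let $m=2$ and let $f$ be symmetric and unimodal. Suppose that $g$ is a nonincreasing function of $(x-x_0)^T\Sigma^{-1}(x-x_0)$ for a positive definite $\Sigma$, and that $c_1^0=x_0^Tb^0$. Then $\epsilon^*(T_{\alpha,\infty})=\kappa_\alpha(F)$ for every $0<\alpha\le1$.*

**Remark 4.2.** A change of units turns this breakdown into implosion at a fixed parameter. Take the binary probit model with $\gamma=0$, $\beta=b^0$ and $X\sim\mathcal N(0,\sigma^{-2}I)$, and let $\sigma\to0$. For every $\alpha\in(0,1]$, $15\%$ of vertical outliers can drive the MDPD slope to zero. No covariate is altered.

### 4.2 Roots of the Estimating Equation

The objective is not convex, so one might hope that a good local solution survives after the global one fails. It survives up to $\kappa$ and no further.

**Theorem 4.3.** *Assume (A1) and (A2), let $f$ be log-concave, and let $0<\alpha\le1$.*

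*(a) If $\epsilon<\kappa_\alpha(F)$, there is $C$ such that the following holds for all small $\sigma$ and all $h\in\mathcal V_\epsilon(\sigma)$. The estimating equation has a root that is a local minimizer of $L_h$ and satisfies (3.1) and $r(\theta)\le C\sigma$.*

*(b) If $\epsilon>\kappa_\alpha(F)$, there is $\delta>0$ such that, for every small $\sigma$, some $h\in\mathcal V_\epsilon(\sigma)$ leaves the estimating equation with no root in $\Theta_\delta$.*

The threshold does not depend on $m$, $p$, $\mu$, $b^0$ or $c^0$. The theorem covers the probit, logit and complementary log-log links.

### 4.3 Role of the Link Function

**Proposition 4.4.** *Under (A1), for $0<\alpha\le1$,*

$$\kappa_\alpha(F)\le\frac{1-2^{-\alpha}}{1+\alpha}<\frac{\alpha}{1+\alpha}\qquad\text{and}\qquad\kappa_\alpha(F)\le\kappa_1(F).$$

*If $f$ is symmetric and unimodal, then $\kappa_1(F)\le1/6$. If $e,e'$ are independent with law $F$ and $E|e|<\infty$, then*

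$$\kappa_1(F)=\frac12-\frac{E|e-e'|}{4E|e|}.$$

The best values over $\alpha\in(0,1]$ are therefore as follows.

| Link | $\max_\alpha\kappa_\alpha(F)$ |
|---|---|
| Probit | $(2-\sqrt2)/4\approx0.146$ |
| Complementary log-log | $\approx0.142$ |
| Logit | $1/2-1/(4\ln2)\approx0.139$ |
| Cauchy | $0$ |

For the logit link, (4.1) gives approximately $0.007$, $0.041$ and $0.080$ at $\alpha=0.1$, $0.3$ and $0.5$.

**Remark 4.3.** For $t_\nu$ errors, $R(u)$ has order $u^{-1/\nu}$ near zero. The breakdown point is thus positive exactly when $\alpha\nu>1$. By [16, Theorem 4], the influence function is bounded and redescending if $tf(t)^\alpha\to0$ as $|t|\to\infty$. The Cauchy link with $1/2<\alpha\le1$ meets that condition, and yet its breakdown point is zero.

## 5. The Best Possible Breakdown Point

Write $H_j=h_1+\dots+h_j$. Let $T^\dagger(h)$ be the set of minimizers over $\Theta$ of

$$L^\dagger_h(\theta)=\sum_{j=1}^{m-1}\ \sum_{u\in\{1/3,\,2/3\}}\int\{u-H_j(x)\}\,\mathbb 1\{Q_{\theta,j}(x)\ge u\}\,d\mu(x).$$

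The sample version averages over the data, with $\mathbb 1(Y_i\le j)$ in place of $H_j(x_i)$. Each term is a quantile maximum score criterion of Manski [14]; see also Kordas [11] and, for ordered responses, Lee [12]. Here the two tertiles are fitted jointly, and the distance between them determines the scale.

**Theorem 5.1.** *Assume (A1) and (A2).*

*(a) Every functional $T$ has $\epsilon^*(T)\le1/3$.*

*(b) $T^\dagger$ is Fisher consistent at every $\theta$ with $\beta\neq0$, and $\epsilon^*(T^\dagger)=1/3$. For $\epsilon<1/3$ and small $\sigma$, its values also satisfy $r(\theta)\le C\sigma$, uniformly over $\mathcal V_\epsilon(\sigma)$.*

**Remark 5.1.** The value $1/3$ is compatible with pointwise asymptotic efficiency, by a switching device like that of Jurečková and Portnoy [10]. Report the MLE if $\|\beta_{ML}-\beta^\dagger\|\le\|\beta^\dagger\|/2$, and report $T^\dagger$ otherwise. This preserves (3.1). At a fixed model with $\beta\ne0$, the sample version of $T^\dagger$ is consistent (Appendix A.7). So whenever the MLE is consistent, the combined estimator equals it with probability tending to one.

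## 6. Conclusions

When the slope is required to keep its order of magnitude at strong signals, the DPD with $\alpha\le1$ tolerates less than $15\%$ of vertical outliers for the probit, logit and complementary log-log links. It tolerates no positive proportion for the Cauchy link. For log-concave errors, a better starting value does not help, because the nearby root itself disappears. The limitation belongs to the divergence, since the model allows a breakdown point of $1/3$. These are worst-case statements for continuous covariates. Discrete designs and the size of the bias at a moderate signal are not covered.

## Appendix: Proofs

Constants $C$ may change from line to line. They never depend on $\sigma$, $\theta$ or $h$. We use the notation

$$G=\min(F,1-F),\qquad t_j=\frac{c_j-b^Tx}{s},\qquad S(b,t)=\{x:b^Tx\le t\},\qquad S_j=S(b^0,c_j^0),$$

$$S_{j,u}=\{Q_{\theta,j}\ge u\},\qquad a_j=|Q_{\theta,j}-\mathbb 1_{S_j}|,\qquad \Delta(\theta)=\int(1-p_{\theta,y^0})\,d\mu .$$

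For $\beta\ne0$ we have $S_{j,u}=S(b,c_j-sz(u))$. Also $\max_ja_j\le1-p_{\theta,y^0}\le\sum_ja_j$. Let $g_b$ be the density of $b^TX$, and let $g_j=g_{b^0}(c_j^0)$. Integrals over hyperplanes use surface measure, which is point evaluation when $p=1$.

### A.1 Preliminary Bounds

**Lemma A.1.**

*(a) The function $g_b(t)$ is bounded, positive and continuous in $(b,t)$.*

*(b) Suppose that $\rho_n\downarrow0$, $(b_n-b^0)/\rho_n\to v$ and $(t_n-c_j^0)/\rho_n\to\tau$. Then*

$$\frac{\mu(S(b_n,t_n)\setminus S_j)}{\rho_n}\to\int_{\partial S_j}(\tau-v^Tx)_+\,g,\qquad \frac{\mu(S_j\setminus S(b_n,t_n))}{\rho_n}\to\int_{\partial S_j}(\tau-v^Tx)_-\,g .$$

*(c) With $\rho=\|b-b^0\|+|t-c_j^0|$, we have $\min(1,\rho)/C\le\mu(S(b,t)\triangle S_j)\le C\rho$.*

*Proof.* Part (a) follows from (A2) and dominated convergence.

Write $x=\tau'b^0+\xi$ with $\xi\perp b^0$. For $b$ near $b^0$, the set $S(b,t)$ is

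$$\tau'\le\frac{t-(b-b^0)^T\xi}{1-\|b-b^0\|^2/2}.$$

Integrate in $\tau'$ first, and use $g(x)\le C(1+\|\xi\|)^{-p-2}$. Since $v\perp b^0$, dominated convergence gives (b). The same bound gives the upper estimate in (c) when $t=c_j^0$, and (a) extends it to all $t$.

Suppose the lower estimate fails along a sequence. If $\rho\to0$ along a subsequence, apply (b) with $\rho_n=\rho$ along a further subsequence. The limit $\int_{\partial S_j}|\tau-v^Tx|g$ is positive, because $(\tau,v)\ne0$ and $v\perp b^0$. Otherwise, $(b,t)$ has a limit point other than $(b^0,c_j^0)$, where $t=\pm\infty$ is allowed. The limiting symmetric difference then has positive measure. Both cases are contradictions. ∎

Put $M(\theta)=\sum_j\sum_{u\in\{1/3,2/3\}}\mu(S_{j,u}\triangle S_j)$. Since $z(1/3)\neq z(2/3)$, Lemma A.1(c) gives

$$\min\{1,r(\theta)\}/C\le M(\theta)\le Cr(\theta). \tag{A.1}$$

This also holds when $\beta=0$, since each $S_{j,u}$ is then empty or all of $\mathbb R^p$. For these two values of $u$, we have $a_j\ge1/3$ on $S_{j,u}\triangle S_j$. Together with $1-t^\alpha\ge\alpha(1-t)$, this yields

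$$D(\theta)\ge\alpha\Delta(\theta)\ge\min\{1,r(\theta)\}/C. \tag{A.2}$$

Consider a two-point distribution that puts mass $a$ on a wrong category and $1-a$ on $y^0$. The integrands of $N$ and $D$ are then

$$N_2(a)=\int_0^auw(u)\,du,\qquad D_2(a)=1-(1-a)^\alpha+a^\alpha=\int_0^aw(u)\,du,$$

as differentiation shows. These formulas are the DPD case of the mixture representation of proper scoring rules due to Schervish [21]. We have $a^\alpha\le D_2(a)\le2a^\alpha$ and $N_2(a)\le aD_2(a)$. By Fubini's theorem,

$$A=\int_{\mathbb R}N_2(G(t))\,dt,\qquad B=\int_{\mathbb R}D_2(G(t))\,dt. \tag{A.3}$$

In particular, $B<\infty$ if and only if $\int G^\alpha<\infty$.

Let $\psi=N_2-\kappa D_2$. Off $S_j$, we have $\psi(a_j)=\int_0^{Q_{\theta,j}}(u-\kappa)w\,du$. On $S_j$, the symmetry of $w$ gives $\psi(a_j)=\int_{Q_{\theta,j}}^1(1-u-\kappa)w\,du$. Hence

$$\int\psi(a_j)\,d\mu=\int_0^1w(u)\Big[(u-\tfrac12)\{\mu(S_{j,u})-\mu(S_j)\}+(\tfrac12-\kappa)\,\mu(S_{j,u}\triangle S_j)\Big]du. \tag{A.4}$$

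**Lemma A.2.** *There is a function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that for all $h,b,c$,*

$$|L_h([b,c,s])-L_h([b,c,0])|\le\omega(s)\qquad\text{and}\qquad\Delta(\theta_s)\le\omega(s).$$

*If $B<\infty$, one may take $\omega(s)=Cs$.*

*Proof.* The loss is Hölder continuous of order $\alpha$ in $q$. The $j$th cumulative probabilities of the two rules differ by $G(t_j)$. Both quantities are therefore at most $C\sum_j\int G(t_j)^\alpha d\mu$. Since $g_b$ is bounded, each integral is at most $C\sqrt s+\sup_{|t|\ge s^{-1/2}}G(t)^\alpha$. It is also at most $Cs\int G^\alpha$. ∎

### A.2 Proof of Proposition 4.4

The bounds on $\kappa_\alpha$ are trivial if $B=\infty$, so assume $B<\infty$. The ratio $N_2(a)/D_2(a)$ is the $w$-weighted mean of $u$ over $[0,a]$, so it increases with $a$. By (A.3),

$$\kappa\le\frac{N_2(1/2)}{D_2(1/2)}=\frac{1-2^{-\alpha}}{1+\alpha}.$$

The weight $w$ is nonincreasing on $(0,1/2]$, and it is constant when $\alpha=1$. Chebyshev's integral inequality for the measure $R(u)\,du$ gives $\kappa_\alpha\le\kappa_1$.

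If $f$ is symmetric and unimodal, then $R$ is convex on $(0,1/2]$ with $R(1/2)=0$. So $R(u)/(1/2-u)$ is nonincreasing. The same inequality bounds $\kappa_1$ by the mean of $u$ under the weight $1/2-u$, which is $1/6$.

Finally, $\int_0^{1/2}R\,du=E|e|$, and

$$\int_0^{1/2}(\tfrac12-u)R\,du=\int_0^1(u-\tfrac12)z\,du=\tfrac14E|e-e'|.\qquad∎$$

### A.3 The Ratio $N/D$ near the Truth

**Lemma A.3.** *We have $\lim_{s\to0}N(\theta_s)/D(\theta_s)=\kappa$ and $\liminf_{r(\theta)\to0}N(\theta)/D(\theta)=\kappa$.*

*Proof.* Suppose first that $B<\infty$, and write $r=r(\theta)$.

*Step 1: separating the cut-offs.* We claim that

$$N(\theta)-\kappa D(\theta)=\sum_j\int\psi(a_j)\,d\mu+o(r)\qquad(r\to0). \tag{A.5}$$

For $m=2$ this holds with no error term. For $m\ge3$, let $4\eta$ be the smallest gap between the true cut-offs. The set where $r(1+\|x\|)>\eta$ has measure $O(r^2)$ by (A2). All the integrands are bounded, so this set may be ignored.

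At any other $x$, let $c_j^0$ be the true cut-off nearest to $x^Tb^0$. For $i\ne j$, the number $c_i-b^Tx$ has the sign of $c_i^0-x^Tb^0$, and its modulus is at least $\eta$. Therefore

$$a_i^\alpha\le G(\eta/s)^\alpha+G(-\eta/s)^\alpha=o(s),$$

because $G^\alpha$ is integrable and monotone on each half-line.

Now replace $Q_{\theta,i}$ by $\mathbb 1_{S_i}$ for all $i\ne j$. The result is a distribution on $\{j,j+1\}$ with mass $a_j$ on the wrong category. By Hölder continuity, the integrands of $N$ and $D$ change by $o(s)$, uniformly in $x$. The terms $\psi(a_i)$ with $i\ne j$ are also $o(s)$. This proves (A.5).

*Step 2: passing to the limit.* Take any sequence with $r\to0$. Along a subsequence, $(b-b^0,\,c-c^0,\,s)/r\to(v,\bar c,\bar s)$. By Lemma A.1(c), the integrand in (A.4) divided by $r$ is dominated by $Cw(u)(1+|z(u)|)$, which is integrable. Lemma A.1(b) then gives

$$\frac{N-\kappa D}{r}\to\sum_j\int_{\partial S_j}\Psi(\bar c_j-v^Tx)\,g,$$

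where

$$\Psi(t)=\int_0^1w(u)\Big[(u-\tfrac12)\{t-\bar sz(u)\}+(\tfrac12-\kappa)\,|t-\bar sz(u)|\Big]du .$$

The weight $w$ is symmetric about $1/2$, so the first term contributes an amount free of $t$. The second term is minimized at $t=0$, because $\kappa<1/2$ and $0$ is a $w$-weighted median of $\bar sz$. Thus

$$\Psi(t)\ge\Psi(0)=\bar s\int_0^1w(u)\,|z(u)|\,\{\min(u,1-u)-\kappa\}\,du=\bar s(A-\kappa B)=0 .$$

So $\liminf(N-\kappa D)/r\ge0$. Along $\theta_s$ we have $v=0$ and $\bar c=0$, and the limit is zero. Since $D\ge r/C$ by (A.2), both assertions follow.

*Step 3: the case $B=\infty$.* It suffices to show that $N(\theta_s)/D(\theta_s)\to0$. Put $a=1-p_{\theta_s,y^0}$. The integrand of $N$ is at most $N_2(a)\le2a^{1+\alpha}$, and that of $D$ is at least $a^\alpha/m$. For any $\eta>0$ it follows that

$$N\le2m\eta D+\mu(a>\eta)\le2m\eta D+C_\eta s .$$

By Fatou's lemma,

$$\frac Ds\ge\frac1m\int G(t)^\alpha g_{b^0}(c_1^0-st)\,dt\to\infty .$$

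Hence $\limsup N/D\le2m\eta$, and $\eta$ is arbitrary. ∎

### A.4 Proof of Theorem 4.1

Lemma A.3 shows that $\lambda_\delta\le\kappa$ and that $\lambda_\delta\to\kappa$ as $\delta\downarrow0$. Note also that

$$\ell(q,y)\ge\phi(q_y),\qquad\text{where }\phi(t)=\frac{1+\alpha t^{1+\alpha}}{1+\alpha}-t^\alpha, \tag{A.6}$$

and that $\phi$ decreases strictly to $\phi(1)=0$.

If $B<\infty$, choose $\delta'$ with $\lambda_{\delta'}>0$. Outside $\Theta_{\delta'}$, (A.2) bounds $\Delta$ away from zero, and (A.6) then bounds $N$ away from zero. Since $D\le2$, we obtain $\lambda_\delta\ge\lambda_\infty>0$. If $B=\infty$, then $\lambda_\delta=\kappa=0$.

It remains to prove (a) and (b), which together give $\epsilon^*=\lambda_\delta$. For $h=(1-\epsilon)p_{\theta_\sigma}+\epsilon k$, put $h^0=(1-\epsilon)\Lambda_{y^0}+\epsilon k$. Since $0\le\ell\le1$,

$$|L_h-L_{h^0}|\le\Delta(\theta_\sigma)\le\omega(\sigma) \tag{A.7}$$

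at every parameter and every step rule. For $y\ne y^0$,

$$\ell(q,y)-1=\ell(q,y^0)-(1-q_{y^0}^\alpha+q_y^\alpha).$$

Consequently,

$$L_{h^0}(\theta)-L_{h^0}(\theta_0)\ge N(\theta)-\epsilon D(\theta). \tag{A.8}$$

Equality holds when $k(x)$ is the point mass at the wrong category that is most probable under $\theta$.

**Part (b).** Choose $\theta'\in\Theta_\delta$ with $N(\theta')-\epsilon D(\theta')=-4\zeta<0$. Choose $k$ to give equality in (A.8) at $\theta'$.

Since $\epsilon\le1/2$, the category $y^0(x)$ is a mode of $h^0(x)$. So $\theta_0$ minimizes $L_{h^0}$ among step rules. By Lemma A.2, there is $s_0>0$ such that $L_{h^0}(\theta)\ge L_{h^0}(\theta_0)-\zeta$ whenever $s\le s_0$. For such $\theta$, and for $\sigma$ with $\omega(\sigma)\le\zeta$, (A.7) gives

$$L_h(\theta)\ge L_{h^0}(\theta_0)-2\zeta\ge L_h(\theta')+\zeta .$$

**Part (a).** Here $\kappa>0$, so $B<\infty$. Let $\sigma\le\delta$, and let $\theta\in\Theta_\delta$ satisfy $L_h(\theta)\le L_h(\theta_\sigma)$. By (A.8), (A.7) and Lemma A.2,

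$$(\lambda_\delta-\epsilon)D(\theta)\le L_h(\theta_\sigma)-L_h(\theta_0)+2\omega(\sigma)\le C\sigma .$$

For small $\sigma$, (A.2) now gives $r(\theta)\le C\sigma$. In particular, $s\le C\sigma$.

To bound $s$ from below, we show that $\theta_\sigma$ beats every step rule by at least $\sigma/C$. Fix $x$, put $q=p_{\theta_\sigma}(x)$, and suppose the step rule assigns category $i$. Direct calculation gives

$$\sum_yq_y\{\ell(\Lambda_i,y)-\ell(q,y)\}-\alpha\,\ell(q,i)=(1-\alpha)\sum_jq_j^{1+\alpha}+\alpha q_i^\alpha-q_i .$$

The right side is nonnegative, because $(1-\alpha)q_i^{1+\alpha}+\alpha q_i^\alpha\ge q_i$ by the weighted arithmetic–geometric mean inequality. Also, $\ell(\Lambda_i,y)-\ell(q,y)\ge-\ell(q,i)$ for every $y$. Therefore

$$\sum_yh_y\{\ell(\Lambda_i,y)-\ell(q,y)\}\ge\{\alpha(1-\epsilon)-\epsilon\}\,\ell(q,i).$$

The factor in braces is positive, since $\epsilon<\kappa<\alpha/(1+\alpha)$. (The level $\alpha/(1+\alpha)$ also appears in [9, 19], under different assumptions.)

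On the slab $1/3\le Q_{\theta_\sigma,1}\le2/3$, every $q_i$ is at most $2/3$. There $\ell(q,i)\ge\phi(2/3)>0$ by (A.6). The slab has measure at least $\sigma/C$. Hence, for $\theta=[b,c,s]$ as above,

$$\sigma/C\le L_h([b,c,0])-L_h(\theta_\sigma)\le L_h([b,c,0])-L_h(\theta)\le Cs .$$

The sublevel set $\{\theta\in\Theta_\delta:L_h(\theta)\le L_h(\theta_\sigma)\}$ thus lies in $\{r\le C\sigma,\ s\ge\sigma/C\}$. For small $\sigma$, this is a compact subset of the interior of $\Theta_\delta$. Since $L_h$ is continuous, minimizers exist and have the stated properties. ∎

### A.5 Proof of Theorem 4.2

By Theorem 4.1 we may assume $B<\infty$, and it suffices to show that $N-\kappa D=\int\psi(a_1)\,d\mu\ge0$ on $\Theta$. This statement is invariant under affine changes of $x$. So take $x_0=0$, $\Sigma=I$ and $c_1^0=0$. By continuity we may take $\beta\ne0$.

*Step 1: reduction to one dimension.* Replacing $b$ by $b^0$ leaves each $\mu(S_{1,u})$ unchanged. It also makes $S_{1,u}$ and $S_1$ nested, which minimizes the measure of their symmetric difference. By (A.4), we may therefore assume $b=b^0$.

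The law of $X^Tb^0$ is symmetric and unimodal, so it is a mixture of centred uniform laws. Put $\chi(t)=\psi(F(-t))$ and $a=|\gamma_1|$. By the symmetry of $F$, it suffices to prove that

$$I:=\int_0^K\{\chi(t-a)+\chi(t+a)\}\,dt\ge0\qquad\text{for all }a\ge0,\ K>0 .$$

*Step 2: an inequality for $\psi$.* The function $\psi$ starts at zero, decreases on $[0,\kappa]$ and increases on $[\kappa,1]$. Put $V=-\psi(\kappa)>0$ and $U=\psi(1/2)-\psi(\kappa)$. The function $R$ is decreasing and convex with $R(1/2)=0$, and $A=\kappa B$. Hence

$$R(\kappa)V\le\int_0^\kappa(\kappa-u)Rw\,du=\int_\kappa^{1/2}(u-\kappa)Rw\,du\le R(\kappa)\int_\kappa^{1/2}\frac{1/2-u}{1/2-\kappa}\,(u-\kappa)w\,du .$$

On $(\kappa,1/2)$, the function $(u-\kappa)w(u)$ increases, while the fraction decreases and has mean $1/2$. By Chebyshev's integral inequality, the last integral is at most $U/2$. So $U\ge2V$, that is,

$$\psi(1/2)+\psi(\kappa)\ge0. \tag{A.9}$$

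*Step 3: conclusion.* We have $\chi\ge\psi(1/2)>0$ on $(-\infty,0]$, and $\psi(\kappa)\le\chi\le\psi(1/2)$ on $[0,\infty)$. If $K\le a$, the integrand of $I$ is nonnegative by (A.9).

On $[0,\infty)$, the function $\chi$ is first positive and then negative, and its integral is $(A-\kappa B)/2=0$. So $J(t)=\int_0^t\chi\ge0$ for all $t\ge0$. If $K>a$, then

$$I=J(K-a)+J(K+a)+\int_0^a\{\chi(-t)-\chi(t)\}\,dt\ge0 .\qquad∎$$

### A.6 Proof of Theorem 4.3

*Step 1: differentiability.* Log-concavity of $f$ implies exponentially bounded tails, so $B<\infty$. It also implies that $F$ and $1-F$ are log-concave. Hence

$$\frac{F(t-1)}{F(t)}\le\frac{F(-1)}{F(0)}<1\quad(t\le0),\qquad \frac{1-F(t-1)}{1-F(t)}\ge\frac{1-F(-1)}{1-F(0)}>1\quad(t\ge0).$$

These give $F(t)-F(t-1)\ge G(t)/C$. By reflection, $F(t+1)-F(t)\ge G(t)/C$.

When $r(\theta)$ is small, consecutive $\gamma_j$ differ by at least one. With $q=p_\theta(x)$, it follows that $q_j,q_{j+1}\ge G(t_j)/C$. The derivative of $\sum_yh_y\ell(q,y)$ with respect to $Q_{\theta,j}$ is

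$$W_j=\alpha\{(q_j-h_j)q_j^{\alpha-1}-(q_{j+1}-h_{j+1})q_{j+1}^{\alpha-1}\},\qquad\text{so}\qquad|W_j|\le CG(t_j)^{\alpha-1}.$$

The function $(1+|t|)f(t)G(t)^{\alpha-1}$ is integrable, as the substitution $u=F(t)$ shows.

The $\theta$-gradient of the integrand of $L_h$ is continuous in $\theta$ and locally bounded in $(\theta,x)$. Its norm is at most $C(1+\|x\|)\sum_jf(t_j)G(t_j)^{\alpha-1}$. By (A2), the $\mu$-integral of this bound over $\|x\|>K$ is $O(1/K)$, locally uniformly in $\theta$. So $L_h$ is continuously differentiable where $r(\theta)$ is small, and

$$\frac{\partial}{\partial s}L_h([b,c,s])=-\sum_j\int_{\mathbb R}tf(t)\Big\{\int_{b^Tx=c_j-st}W_j\,g\Big\}dt. \tag{A.10}$$

*Step 2: part (a).* Choose $\delta$ with $\lambda_\delta>\epsilon$. The proof of Theorem 4.1(a) gives a minimizer in the interior of $\Theta_\delta$ that satisfies the required bounds. By Step 1 it is a root.

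*Step 3: part (b).* The neighbourhoods are nested, so assume $\kappa<\epsilon\le1/2$. Let $c_j^0$ be the true cut-off nearest to $x^Tb^0$. Take $k(x)$ to be $p_{\theta_\sigma}(x)$ with coordinates $j$ and $j+1$ exchanged. Then

$$h_j+h_{j+1}=p_{\theta_\sigma,j}+p_{\theta_\sigma,j+1},\qquad\min(h_j,h_{j+1})\ge\epsilon(h_j+h_{j+1}).$$

If (b) fails, there are $\sigma_n\to0$ and corresponding roots $\theta_n$ with $r(\theta_n)\to0$. Choose rotations $O_n\to I$ that take $b^0$ to $b_n$. Parametrize the hyperplane in (A.10) by

$$x_n=O_n\{(c_{n,j}-s_nt)b^0+\xi\},\qquad\xi\perp b^0 .$$

For fixed $(t,\xi)$, we have $x_n\to c_j^0b^0+\xi$. At these points $q_j\to F(t)$, $q_{j+1}\to1-F(t)$ and $h_j+h_{j+1}\to1$. Every limit point $\bar h$ of $h_j(x_n)$ lies in $[\epsilon,1-\epsilon]$. The corresponding limit of $W_j$ is $\{F(t)-\bar h\}\,w(F(t))$. Considering the two signs of $t$ separately, we find

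$$\limsup_n\,(-tW_j)\le|t|\,\{G(t)-\epsilon\}\,w(F(t)).$$

The integrand in (A.10) is dominated by $C|t|f(t)G(t)^{\alpha-1}(1+\|\xi\|)^{-p-2}$. By Fatou's lemma,

$$\limsup_n\frac{\partial L_h}{\partial s}(\theta_n)\le\sum_jg_j\int|t|\,\{G(t)-\epsilon\}\,w(F(t))f(t)\,dt=(A-\epsilon B)\sum_jg_j<0 .$$

This contradicts the choice of $\theta_n$ as roots. ∎

### A.7 Proof of Theorem 5.1

**Part (a).** We use Huber's [8] argument of overlapping neighbourhoods. Suppose $T$ resists some $\epsilon\in(1/3,1)$ with constant $C\ge1$. Put $\sigma'=\sigma/(2C^2)$, $q=p_{\theta_\sigma}$ and $q'=p_{\theta_{\sigma'}}$.

At $\theta_\sigma$, the term $a_j(x)$ of the nearest cut-off is at most $1/2$. The other terms tend to zero uniformly in $x$ as $\sigma\to0$. So both $q_{y^0}$ and $q'_{y^0}$ are at least $1/2-o(1)$. For small $\sigma$ and all $x$, it follows that

$$\sum_y\max(q_y,q_y')\le\tfrac32+o(1)<\frac1{1-\epsilon}.$$

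Hence there is a measurable probability vector $h$ with $h\ge(1-\epsilon)\max(q,q')$ coordinatewise. It belongs to both $\mathcal V_\epsilon(\sigma)$ and $\mathcal V_\epsilon(\sigma')$. An element of $T(h)$ must then satisfy $\|\beta\|\le C/\sigma$ and $\|\beta\|\ge1/(C\sigma')=2C/\sigma$, which is impossible.

**Part (b).** *Step 1: consistency.* Let $h=p_{\theta^*}$ with $\beta^*\ne0$, and let $S_{j,u}^*=\{Q_{\theta^*,j}\ge u\}$. Then

$$L_h^\dagger(\theta)-L_h^\dagger(\theta^*)=\sum_{j,u}\int_{S_{j,u}\triangle S_{j,u}^*}|u-Q_{\theta^*,j}|\,d\mu .$$

The integrands are positive almost everywhere. If the difference tends to zero along a sequence, then every $\mu(S_{j,u}\triangle S_{j,u}^*)$ tends to zero. This forces $b\to b^*$, and $c_j-sz(u)\to c_j^*-s^*z(u)$ for both values of $u$. Hence $\theta\to\theta^*$. So $\theta^*$ is the unique minimizer, and the minimum is well separated. The uniform law of large numbers for half-spaces then gives the sample consistency used in Remark 5.1.

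*Step 2: the bound on $r(\theta)$.* Let $\eta=1/3-\epsilon>0$ and $h\in\mathcal V_\epsilon(\sigma)$. Write $P_j=Q_{\theta_\sigma,j}$. Outside a slab of measure at most $C\sigma$, we have $|P_j-\mathbb 1_{S_j}|\le\eta/2$. There $|H_j-\mathbb 1_{S_j}|\le1/3-\eta/2$, and so, for $u\in\{1/3,2/3\}$,

$$(u-H_j)(\mathbb 1_{S_{j,u}}-\mathbb 1_{S_j})\ge\tfrac\eta2\,\mathbb 1_{S_{j,u}\triangle S_j}.$$

Therefore

$$L_h^\dagger(\theta)-L_h^\dagger(\theta_0)\ge\tfrac\eta2M(\theta)-C\sigma,\qquad L_h^\dagger(\theta_\sigma)-L_h^\dagger(\theta_0)\le M(\theta_\sigma)\le C\sigma .$$

By (A.1), for small $\sigma$, every $\theta$ with $L_h^\dagger(\theta)\le\inf L_h^\dagger+\sigma$ satisfies $r(\theta)\le C_1\sigma$, for a constant $C_1$.

*Step 3: the lower bound on $s$.* Let $\theta=[b,c,s]$ have $r(\theta)\le C_1\sigma$. Since $F$ is uniformly continuous, we can fix $\rho>0$ with $\sup_t\{F(t+\rho)-F(t)\}\le\eta/2$. Put $d=\rho\sigma$, and define $\theta'=[b,c',s']$ by

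$$s'=\frac{2d}{z(2/3)-z(1/3)},\qquad c_j'=c_j+\frac{s'}2\{z(1/3)+z(2/3)\}.$$

The two half-spaces of $\theta'$ at cut-off $j$ are $S(b,c_j+d)$ for $u=1/3$ and $S(b,c_j-d)$ for $u=2/3$. Let $E_j^-=\{c_j-d<b^Tx\le c_j\}$ and $E_j^+=E_j^-+d\,b$. Since $(1-\epsilon)P_j\le H_j\le(1-\epsilon)P_j+\epsilon$,

$$L_h^\dagger(\theta')-L_h^\dagger([b,c,0])\le\sum_j\Big[\tfrac13\mu(E_j^+)-(\tfrac23-\epsilon)\mu(E_j^-)+\Big|\int_{E_j^-}P_j\,d\mu-\int_{E_j^+}P_j\,d\mu\Big|\Big].$$

The following estimates hold as $\sigma\to0$, uniformly over the $\theta$ under consideration.

- By Lemma A.1(a), $\mu(E_j^\pm)=d\{g_j+o(1)\}$.
- By the uniform continuity and the decay of $g$, $\int_{E_j^-}|g(x+d\,b)-g(x)|\,dx=o(d)$.
- By the choice of $\rho$, $|P_j(x+d\,b)-P_j(x)|\le\eta/2$.

The right side is therefore at most $d\sum_j\{-\eta g_j/2+o(1)\}\le-\sigma/C$. Also $|L_h^\dagger(\theta)-L_h^\dagger([b,c,0])|\le Cs$, since $g_b$ is bounded. So there is a constant $C_2$ such that

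$$s\le\sigma/C_2\quad\Longrightarrow\quad L_h^\dagger(\theta)\ge L_h^\dagger(\theta')+\sigma/C_2 .$$

Every minimizing sequence thus eventually lies in the compact set $\{r\le C_1\sigma,\ s\ge\sigma/C_2\}$, on which $L_h^\dagger$ is continuous. Minimizers exist, and all of them lie in this set. Hence $T^\dagger$ resists every $\epsilon<1/3$, and part (a) completes the proof. ∎
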